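# A One-Inequality Proof of the Error Bounds for Parallel Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel method of Aybat and Wang fits a convex function to data by approximately solving the dual of a regularized quadratic program. Their main theorem bounds the distance from the computed fit to the least squares fit, and the violation of the shape constraints. The existing proofs estimate the regularization error and the optimization error separately. We show that the separation is unnecessary: one elementary inequality, evaluated at two points, gives both bounds, the first in a stronger form. The same inequality also gives their bound on the subgradients, without a rank lemma or a sensitivity theorem.

## I. Introduction

In *convex regression* (CR) one observes $(x_\ell,\bar y_\ell)\in\mathbb R^n\times\mathbb R$ with

$$\bar y_\ell=f_0(x_\ell)+\varepsilon_\ell,\qquad \ell=1,\dots,N, \tag{1}$$

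and seeks to recover the convex function $f_0$ despite the noise $\varepsilon_\ell$. The values $y_\ell$ and subgradients $\xi_\ell$ of a least squares (LS) fit solve the quadratic program (QP)

$$\min\ \tfrac12\sum_{\ell=1}^N(y_\ell-\bar y_\ell)^2\quad\text{s.t.}\quad y_{\ell_1}-y_{\ell_2}-\xi_{\ell_2}^{\mathsf T}(x_{\ell_1}-x_{\ell_2})\ge0,\quad \ell_1\ne\ell_2. \tag{2}$$

To cope with the $N(N-1)$ constraints, Aybat and Wang [1] add a Tikhonov term and dualize most of the constraints, so that the problem splits into small QPs. Their main result, Theorem 2 of [1], converts the accuracy of a dual point into error bounds for the associated primal point.

The proof in [1] has two stages. First, a lemma bounds the distance from the regularized fit to the LS fit by combining the optimality conditions of the two problems. Second, the distance from the computed fit to the regularized fit is bounded using Danskin's theorem, Lipschitz continuity of the dual gradient, and inequality (2.1.7) of [2].

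The second stage has a shorter, well-known treatment through strong convexity of the Lagrangian. See Beck and Teboulle [3], Necoara and Patrascu [4, Lemma 2.2], and Lu and Johansson [5]. Aybat and Wang use it in their extended paper [6, Theorem 1], where the first stage remains as Lemma 1. These two results of [6], together with the infeasibility estimate in [4], form the shortest earlier proof known to us.

This paper removes the first stage. The strong convexity argument, which we take from [3]–[6], is applied there at the minimizer of the strongly convex problem. It is valid at every feasible point, however, and at the *unregularized* solution it bounds the total error at once. Comparing an approximate minimizer directly with the exact solution is a classical device in Tikhonov regularization [7]. Our contribution is to use it for the possibly infeasible point produced by the dual method.

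Section II contains the setting, the proof, and an application to subgradients. Section III shows that our assumptions lose nothing relative to [1]. It is not needed for the proof.

## II. Methodology

Write $\eta=(y,\xi)\in\mathbb R^N\times\mathbb R^{Nn}$, and write the constraints of (2) as $A\eta=A_1y+A_2\xi\ge0$. The Euclidean norm is $\|\cdot\|$, and $(z)_-:=\max\{-z,0\}$ componentwise. The data are arbitrary, and no probabilistic assumption is used.

### A. Tikhonov Regularization

For $\gamma\ge0$, let

$$r_\gamma(\eta):=\tfrac12\|y-\bar y\|^2+\tfrac\gamma2\|\xi\|^2,\qquad p_\gamma:=\min\{r_\gamma(\eta):A\eta\ge0\}. \tag{3}$$

For $\gamma>0$ the minimizer is unique and is denoted by $\eta(\gamma)=(y(\gamma),\xi(\gamma))$. For $\gamma=0$ we recover (2), all of whose minimizers have the same $y$-component. Let $\eta^*=(y^*,\xi^*)$ be the minimizer of (2) of least norm, and set $B_\xi:=\|\xi^*\|$.

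### B. Separability

Partition the indices into blocks $\mathcal C_1,\dots,\mathcal C_K$. Let $Q_1$ be the polyhedron defined by the constraints of (2) whose two indices lie in the same block. Let $[A_3\ A_4]$ consist of the other rows of $A$, and put

$$C:=\begin{bmatrix}A_3&A_4\\ I&0\end{bmatrix},\qquad g_\gamma(\theta):=\min_{\eta\in Q_1}\big\{r_\gamma(\eta)-\theta^{\mathsf T}C\eta\big\}. \tag{4}$$

The minimization in (4) separates over the blocks. The dual problem solved in [1] is

$$\max_{\theta\in Q_2}g_\gamma(\theta),\qquad Q_2:=\{\theta\ge0:\ \|\theta\|\le B_\theta\}. \tag{5}$$

A point of $Q_2$ is *$\delta$-optimal* if its value is within $\delta$ of this maximum. The setting of [1] involves three conventions, which we make explicit.

**(A1)** *The observations have been shifted upward so that $y(\gamma)\ge0$ and $y^*\ge0$.* A sufficiently large shift is made in [1] to render the last block of $C\eta\ge0$ redundant. One shift serves all $\gamma\ge0$. Indeed, $\eta=0$ is feasible, so every fit has norm at most $c:=2\|\bar y\|$. Since $A_1\mathbf 1=0$, adding $c\mathbf 1$ to $\bar y$ adds $c\mathbf 1$ to every fit.

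**(A2)** *The optimal value of (5) is $p_\gamma$.* By QP duality and (A1), this holds once $B_\theta$ is large enough. It is used in [1] when the minimizer in (4) at an optimal $\theta$ is identified with $\eta(\gamma)$.

**(A3)** *$0<\gamma\le1$.* This is used in [1] through the Lipschitz constant $\sigma_{\max}^2(C)/\gamma$, which takes $\gamma$ as the strong convexity modulus of $r_\gamma$.

### C. Error Bounds

The following is Theorem 2 of [1], strengthened by the middle term in (6).

**Theorem 1.** *Assume (A1)–(A3). Let $\delta>0$, let $\theta_\delta$ be $\delta$-optimal for (5), and let $\eta_\delta=(y_\delta,\xi_\delta)$ be the minimizer in (4) for $\theta=\theta_\delta$. Then*

$$\|y_\delta-y^*\|\ \le\ \sqrt{\gamma B_\xi^2+2\delta}\ \le\ B_\xi\sqrt\gamma+\sqrt{\tfrac{2\delta}{\gamma}}\,\sigma_{\max}(C), \tag{6}$$

$$\|(A_1y_\delta+A_2\xi_\delta)_-\|\ \le\ \sqrt{\tfrac{2\delta}{\gamma}}\,\sigma_{\max}(C). \tag{7}$$

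*Proof.* Put $\|\eta\|_\gamma^2:=\|y\|^2+\gamma\|\xi\|^2$ and $\mathcal L(\eta):=r_\gamma(\eta)-\theta_\delta^{\mathsf T}C\eta$. Let $\eta\in Q_1$ satisfy $C\eta\ge0$. Since $\mathcal L$ is quadratic, there is a number $a$ such that

$$\mathcal L\big(\eta_\delta+t(\eta-\eta_\delta)\big)=g_\gamma(\theta_\delta)+at+\tfrac{t^2}{2}\|\eta-\eta_\delta\|_\gamma^2 .$$

As $Q_1$ is convex, the minimum over $t\in[0,1]$ is attained at $t=0$, so $a\ge0$. Setting $t=1$, and using $\mathcal L(\eta)\le r_\gamma(\eta)$ and $g_\gamma(\theta_\delta)\ge p_\gamma-\delta$, we get

$$\boxed{\ \|\eta-\eta_\delta\|_\gamma^2\ \le\ 2\big(r_\gamma(\eta)-p_\gamma\big)+2\delta .\ } \tag{8}$$

By (A1), this applies to both $\eta^*$ and $\eta(\gamma)$.

*Take $\eta=\eta^*$.* We have $r_\gamma(\eta^*)=p_0+\frac\gamma2B_\xi^2$, and $p_0\le p_\gamma$ because $r_0\le r_\gamma$. This gives the first inequality in (6). The second holds because $\gamma\le1$ and the identity block of $C$ makes $\sigma_{\max}(C)\ge1$.

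*Take $\eta=\eta(\gamma)$.* Since $\gamma\le1$, we get $\gamma\|\eta(\gamma)-\eta_\delta\|^2\le2\delta$. The point $\eta_\delta$ lies in $Q_1$, so every row of $A$ that it violates is a row of $C$. As $C\eta(\gamma)\ge0$,

$$\|(A\eta_\delta)_-\|\le\|(C\eta_\delta)_-\|\le\|C(\eta(\gamma)-\eta_\delta)\|\le\sqrt{\tfrac{2\delta}{\gamma}}\,\sigma_{\max}(C).\qquad\blacksquare$$

Table I compares the ingredients of the three proofs. The work of the regularization lemma is now done by $p_0\le p_\gamma$.

**Table I. Ingredients of the proofs**

| | [1] | [6] with [4] | This paper |
|---|---|---|---|
| Smoothness of the dual function | yes | no | no |
| Separate lemma on $\lVert y(\gamma)-y^*\rVert$ | yes | yes | no |
| Comparison of $\lVert\xi(\gamma)\rVert$ with $\lVert\xi^*\rVert$ | yes | yes | no |
| Triangle inequality through $y(\gamma)$ | yes | yes | no |
| First-order optimality conditions used | 3 | 3 | 1 |

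### D. Subgradient Error

Theorem 4 of [1] states that $\|\xi_\delta-\xi^*\|\le K_1\sqrt\gamma+K_2\sqrt{\delta/\gamma}$ for some constants $K_1,K_2$. Its proof uses a sensitivity theorem of Yen [8] and a lemma that $A_4$ almost surely has full column rank. Inequality (8) makes both unnecessary.

The vector $\xi^*$ minimizes $\frac12\|\xi\|^2$ subject to $A_1y^*+A_2\xi\ge0$. The constraints are linear, so the Karush–Kuhn–Tucker theorem gives $\lambda\ge0$ with

$$\xi^*=A_2^{\mathsf T}\lambda,\qquad \lambda^{\mathsf T}A\eta^*=0 .$$

Set $M:=\|A_1^{\mathsf T}\lambda\|$, which does not depend on $\gamma$, $\delta$ or the partition. Deriving rates from such a multiplier is the standard source-condition argument of regularization theory [7], [9]. For recent rates of this kind under error bound conditions, see [10].

**Theorem 2.** *In the setting of Theorem 1,*

$$\|y_\delta-y^*\|^2+\gamma\|\xi_\delta-\xi^*\|^2\le M^2\gamma^2+2\delta .$$

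*In particular, $\|\xi_\delta-\xi^*\|\le M\sqrt\gamma+\sqrt{2\delta/\gamma}$.*

*Proof.* Let $(u,v):=\eta(\gamma)-\eta^*$. Optimality of $\eta^*$ in (2) gives $(y^*-\bar y)^{\mathsf T}u\ge0$. Also $\lambda^{\mathsf T}(A_1u+A_2v)=\lambda^{\mathsf T}A\eta(\gamma)\ge0$, so $\xi^{*\mathsf T}v\ge-M\|u\|$. Therefore

$$\begin{aligned}
p_\gamma-r_\gamma(\eta^*)&=(y^*-\bar y)^{\mathsf T}u+\tfrac12\|u\|^2+\gamma\,\xi^{*\mathsf T}v+\tfrac\gamma2\|v\|^2\\
&\ge\tfrac12\|u\|^2-\gamma M\|u\|\ \ge\ -\tfrac12M^2\gamma^2 .
\end{aligned}$$

Now apply (8) with $\eta=\eta^*$. $\blacksquare$

## III. Study of the Assumptions

We check that (A1)–(A3) do not weaken the result of [1]. The bounds of [1] survive the narrowest reading of the shift, and they fail without (A2) or (A3).

*The shift.* Suppose the shift only ensures $y(\gamma)\ge0$ for the one value of $\gamma$ in use. Then (8) still applies at $\eta(\gamma)$, and gives both (7) and $\|y_\delta-y(\gamma)\|\le\sqrt{2\delta}$. The argument for (8), with $r_\gamma$ in place of $\mathcal L$ and $\{A\eta\ge0\}$ in place of $Q_1$, gives

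$$\|\eta^*-\eta(\gamma)\|_\gamma^2\le2\big(r_\gamma(\eta^*)-p_\gamma\big)\le\gamma B_\xi^2 .$$

Hence $\|y_\delta-y^*\|\le B_\xi\sqrt\gamma+\sqrt{2\delta}$, which implies the outer bound in (6).

*The dual radius.* Suppose (7) holds for all $\delta>0$. Let $\hat\theta$ solve (5), and let $\hat\eta$ be the corresponding minimizer in (4). Since $\hat\theta$ is $\delta$-optimal for every $\delta$, we have $A\hat\eta\ge0$. The function $t\mapsto g_\gamma(t\hat\theta)$ attains its maximum over $[0,1]$ at $t=1$. By Danskin's theorem its derivative there is $-\hat\theta^{\mathsf T}C\hat\eta$, which is therefore nonnegative. Thus $g_\gamma(\hat\theta)\ge r_\gamma(\hat\eta)\ge p_\gamma$, and weak duality gives equality. So (A2) is necessary.

*The range of $\gamma$.* For $\gamma>1$, the proof of Theorem 1 still gives the first inequality in (6), and gives (7) with right side $\sqrt{2\delta}\,\sigma_{\max}(C)$. As printed, however, (7) has a counterexample for every $\gamma>1$.

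Take $n=1$ and three blocks of three points. Let $(x_\ell,\bar y_\ell)=(s,1)$ on $\mathcal C_1$ and $(x_\ell,\bar y_\ell)=(0,0)$ elsewhere, with $s>0$. Shifting $\bar y$ to meet (A1) does not affect the argument. For $\theta_\delta=0$ we have $\eta_\delta=(\bar y,0)$ and $g_\gamma(0)=0$, so we may take $\delta=p_\gamma$. Exactly 18 constraints are violated, each by 1.

Let $w:=\gamma/(3\gamma+2s^2)$. Sampling the convex function $f(x)=w+(1-3w)\max\{x,0\}/s$, with subgradient $0$ at the origin, gives a feasible point. Hence

$$2\delta\le18w^2+\frac{3\gamma(1-3w)^2}{s^2}=\frac{6\gamma}{3\gamma+2s^2},$$

and (7) would force $\sigma_{\max}^2(C)\ge9\gamma+6s^2$.

To bound $\sigma_{\max}(C)$ from above, split $\xi$ into its part $\xi'$ on $\mathcal C_1$ and the rest $\xi''$. Note that $\sum_{\ell_1<\ell_2}(y_{\ell_1}-y_{\ell_2})^2\le9\|y\|^2$. The part of $C\eta$ in the 18 rows above therefore has norm at most $3\|y\|+\sqrt6\,s\|\xi'\|$, and the remaining part has norm at most $5\|y\|+\sqrt3\,s\|\xi''\|$. Fix $\kappa\in(1,\gamma)$. By Cauchy–Schwarz,

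$$\|C\eta\|^2\le(9\kappa+6s^2)\big(\|y\|^2/\kappa+\|\xi'\|^2\big)+50\|y\|^2+6s^2\|\xi''\|^2 .$$

For large $s$ the right side is at most $(9\kappa+6s^2)\|\eta\|^2$. Since $\kappa<\gamma$, (7) fails.

The repeated locations are inessential. Move each $x_\ell$ by less than $\tau$ and sample $f(x-\tau)$ instead. The violation is unchanged, and the other estimates change by amounts that vanish with $\tau$.

## IV. Conclusion

Both bounds in the main theorem of [1] are instances of (8). Evaluating it at the LS solution bounds the error of the fit, and evaluating it at the regularized solution bounds the infeasibility. The proof needs neither smoothness of the dual function nor a separate analysis of the regularization error. With one Lagrange multiplier, the same inequality also controls the subgradients, for arbitrary data locations.
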